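# On the Complexity of SPEs in Mean-Payoff Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained existence problem asks whether a multiplayer game has a subgame-perfect equilibrium (SPE) whose payoffs lie between two given thresholds. It is known to be NP-complete in turn-based parity games and, by a separate proof, in turn-based mean-payoff games. We prove that it remains NP-complete when every player has both a parity objective and a mean-payoff. The two may be combined by the classical mean-payoff parity rule, lexicographically with the objective first, or by any monotone, continuous, piecewise affine utility. The theorem also covers ε-SPEs, Streett objectives in place of parity objectives, and deterministic concurrent arenas whose moves are listed explicitly and observed by all players. Strategies are pure and may use infinite memory.

## 1 Introduction

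In a *Nash equilibrium*, no player gains by changing strategy alone. When a game unfolds over time, such an equilibrium may rest on a threat that nobody would want to carry out. A *subgame-perfect equilibrium* (SPE) excludes this by requiring an equilibrium after every history.

This paper concerns the *constrained existence problem*: does a given game on a finite graph have an SPE whose payoffs lie between two given vectors? Brice, Raskin and van den Bogaard proved that the problem is NP-complete in turn-based parity games [1], and later in turn-based mean-payoff games [3]. A parity objective expresses correctness, and a mean-payoff expresses long-run performance. Neither theorem applies to players who care about both.

Both proofs use a *negotiation game*. Prover speaks for the coalition that punishes a player, and proposes plays. Challenger deviates from them on behalf of that player. The certificates are small because Prover needs only one proposal per vertex (in [3], up to repeating a cycle more and more often). This fails for combined payoffs: Prover may have to alternate between spoiling the objective and lowering the mean-payoff, in phases of unbounded length (Example 2).

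**Main contributions.** We prove that the problem stays NP-complete when each player's payoff is a monotone, continuous, piecewise affine function of a liminf mean-payoff and of the truth value of a parity objective (Theorem 1). The proof works for ε-SPEs, for Streett objectives, and for deterministic concurrent arenas with explicitly listed moves and observed actions. As in [1, 3], strategies are pure. The NP upper bounds of those two papers are special cases. To our knowledge, even decidability was not known for SPEs with combined payoffs.

The proof has three steps.

1. We group Prover's proposals into finitely many families, called *modes*, and replace the negotiation game by a finite game with two weight functions (Lemmas 5 and 6).
2. We show that Prover needs only linearly many modes per vertex in that game, although she may need infinite memory (Lemma 4).
3. We guess the modes and the combinatorial part of a proof that she wins. All numerical data are then found by one linear program (Lemma 7).

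It also follows that the payoffs of ε-SPEs form a finite union of closed rational polyhedra, jointly with ε (Corollary 1).

**Related works.** Grädel and Ummels [12] proved NP-hardness and an exponential-time upper bound for parity games. The negotiation game goes back to Flesch and Predtetchinski [11], and requirements were introduced in [2]. Section 3 adapts their arguments to concurrent arenas. We borrow from [1] the idea of recording the order of first occurrences in a play, and from [3] that of repeating a punishing cycle. These results are collected in Brice's thesis [4].

More recently, Brice [5] proved NP-completeness for *weak* SPEs in mean-payoff games. Bruyère, Grandmont, Meunier and Raskin [6] proved EXPTIME-completeness for SPEs when preferences are given by automata. Their model has finitely many payoffs, so it does not include mean-payoffs.

Zero-sum mean-payoff parity games were introduced in [7]. Our Lemma 4 follows Zielonka's recursion [15] and its quantitative versions [7, 8], extended to two weight functions. Gutierrez et al. [13] study lexicographic combinations of an objective and a mean-payoff in multiplayer games, for finite-state strict ε-Nash equilibria. The description of mean-payoff vectors in Lemma 3 is known [9, 14].

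**Structure of the paper.** Section 2 defines the games and the problem. Section 3 relates equilibria to negotiation. Section 4 gives the algorithm, and Section 5 concludes with the completeness theorem. The longer proofs are in the appendices.

## 2 Background

**Definition 1 (Arena).** An *arena* has a finite set $\Pi$ of players, a finite set $V$ of vertices, an initial vertex $v_0$, and a finite nonempty set of actions for each player at each vertex. A *move* $e$ consists of a vertex $\mathrm{src}(e)$ and one action for each player at that vertex. It leads to a vertex $\mathrm{tgt}(e)$. The set of moves is $E$.

We write $D_i(e)$ for the set of moves with the same source as $e$ that differ from $e$ at most in the action of player $i$. In particular, $e\in D_i(e)$. The arena is *turn-based* if, at each vertex, at most one player has several actions. We delete the vertices that are not reachable from $v_0$.

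**Definition 2 (Play, strategy).** A *play* is an infinite path of moves, and $\mathrm{Inf}(\rho)$ is the set of moves that occur infinitely often in the play $\rho$. A *history* is a finite, possibly empty, path of moves from $v_0$. A *strategy* maps each history to an action available at its last vertex.

For a strategy profile $\bar\sigma$, we write $\langle\bar\sigma\rangle_h$ for the play that $\bar\sigma$ generates after the history $h$, starting at the last vertex of $h$. When $h$ is empty, this play is the *outcome* of $\bar\sigma$.

**Definition 3 (Streett and parity objectives).** A *Streett objective* is a list of pairs $(P,Q)$ of sets of moves. A set $I$ *violates* $(P,Q)$ if it meets $P$ and is disjoint from $Q$. We put $b(I)=1$ if $I$ violates some pair, and $b(I)=0$ otherwise. For a play, $b(\rho)=b(\mathrm{Inf}(\rho))$, and the objective is *met* when $b(\rho)=0$.

A *parity objective* gives each move a color and asks that the least color seen infinitely often be even. It is the Streett objective with one pair for each odd color $c$, namely the moves of color $c$ and the moves of smaller color.

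For a real-valued function $r$, the *mean-payoff* of a sequence $e_0e_1\dots$ is
$$\mathrm{MP}_r(e_0e_1\dots)=\liminf_{\ell\to\infty}\frac1\ell\sum_{t<\ell}r(e_t).$$

**Definition 4 (Game).** A *game* consists of an arena, an integer $R\ge1$, and, for each player $i$:

- a Streett objective with $k_i$ pairs, whose function $b$ is written $b_i$;
- a reward function $r_i:E\to\mathbb Q\cap[-R,R]$, whose mean-payoff is written $\mathrm{MP}_i$;
- two nondecreasing, continuous, piecewise affine functions $u_{i,0}\ge u_{i,1}$ on $[-R,R]$, with rational breakpoints and coefficients.

The payoff of player $i$ is
$$\mu_i(\rho)=u_{i,b_i(\rho)}\big(\mathrm{MP}_i(\rho)\big).$$

Payoffs are bounded. They are also *prefix-independent*: two plays with a common suffix have the same payoffs. The definition includes the following cases, and different players may use different ones.

| Payoff | $u_{i,0}(t)$ | $u_{i,1}(t)$ |
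|---|---|---|
| Parity [1] | $1$ | $0$ |
| Mean-payoff [3] | $t$ | $t$ |
| Mean-payoff parity [7] | $t$ | a low enough constant, standing for $-\infty$ |
| Objective first, then mean-payoff | $t+2R+1$ | $t$ |
| Mean-payoff with a bonus $\beta\ge0$ | $t+\beta$ | $t$ |

**Definition 5 (ε-SPE).** Let $\varepsilon\ge0$. A profile $\bar\sigma$ is an *ε-SPE* if, for every history $h$, player $i$ and strategy $\sigma'_i$,
$$\mu_i(\langle\bar\sigma_{-i},\sigma_i'\rangle_h)\le\mu_i(\langle\bar\sigma\rangle_h)+\varepsilon .$$
An *SPE* is a $0$-SPE.

**Example 1.** Take one vertex and two players. Player 2 has a constant payoff and two actions, *calm* and *disturb*. Player 1 has two actions that affect no payoff. Her reward is $1$ when player 2 disturbs and $0$ otherwise. Her objective is to be disturbed finitely often, and meeting it earns a bonus of $2$.

If player 2 disturbs exactly at the steps whose index is a square, we obtain an SPE in which player 1 gets $0$. Every ultimately periodic play gives her a positive payoff.

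**Problem 1 (ε-SPE constrained existence).** Given a game, a rational $\varepsilon\ge0$ and vectors $\bar x,\bar y\in\mathbb Q^\Pi$, is there an ε-SPE whose outcome $\rho$ satisfies $\bar x\le\mu(\rho)\le\bar y$?

The moves, the pairs and the affine pieces are listed explicitly. Numbers are written in binary, and the number of players is part of the input.

## 3 Negotiation with combined payoffs

### 3.1 Requirements and the abstract negotiation game

Fix a game and $\varepsilon\ge0$.

**Definition 6 (Requirement, consistency).** A *requirement* $\lambda$ assigns a real number $\lambda_i(v)$ to each player $i$ and vertex $v$. A play $\rho$ is *λ-consistent* if
$$\mu_i(\rho)+\varepsilon\ge\lambda_i(\mathrm{tgt}(e'))$$
for every player $i$, every move $e$ of $\rho$ and every $e'\in D_i(e)$.

One should read $\lambda_i(v)$ as a payoff to which player $i$ can be held from $v$. Every suffix of a λ-consistent play is λ-consistent.

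**Definition 7 (Abstract negotiation game).** Let $\Omega$ be a prefix-independent set of plays. The game $\mathrm{Abs}(\lambda,i,\Omega)$ has infinitely many rounds, each starting at a vertex.

- Prover *proposes* a λ-consistent play $e_0e_1\dots\in\Omega$ from that vertex. She loses if there is none.
- Challenger chooses an *objection*, that is, a path $e_0\dots e_{\ell-1}e'$ with $\ell\ge0$ and $e'\in D_i(e_\ell)$. The next round starts at $\mathrm{tgt}(e')$.

Prover wins if the concatenation of the objections belongs to $\Omega$.

Every nonempty prefix of a proposal is an objection to it. Enlarging $\Omega$ can only help Prover.

**Example 2.** In Example 1, let $\lambda$ be so low that all plays are consistent, and let $\Omega=\{\mu_1\le0\}$. Prover wins $\mathrm{Abs}(\lambda,1,\Omega)$ by following the SPE described there. She loses if all her proposals begin with the same move. Indeed, Challenger then changes player 1's action in the first move of every proposal, and obtains payoff $1$ or $2$.

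### 3.2 Link with SPEs

**Lemma 1.** *Suppose that, for all $i$ and $v$, Prover wins $\mathrm{Abs}(\lambda,i,\{\mu_i\le\lambda_i(v)\})$ from $v$. Then every λ-consistent play from $v_0$ is the outcome of an ε-SPE.*

*Proof.* The players follow a current play, which is initially the given one. To *start punishing $i$ at $v$* is to start Prover's winning strategy for $(i,v)$ and make her proposal the current play. The *level* of this punishment is $\lambda_i(v)$. Initially nobody is punished.

Suppose that the move played is not the prescribed one, and leads to $v$.

- If only $i$ deviated, and $i$ is being punished at a level at most $\lambda_i(v)$, the punishment continues. The path played since the last proposal is an objection, and Prover's answer becomes the current play.
- If only $i$ deviated and the first case does not apply, we start punishing $i$ at $v$.
- If several players deviated, we start punishing an arbitrary player at $v$.

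After any history, the prescribed continuation $\rho$ is λ-consistent. Suppose that player $i$ alone deviates from then on, and that her first deviation leads to $v$. From that point she is punished at levels at most $\lambda_i(v)\le\mu_i(\rho)+\varepsilon$.

Each further restart strictly lowers the level, and there are finitely many levels. So there is a last punishment, of some level $\alpha$. The resulting play shares a suffix either with one of its proposals or with the concatenation of its objections. In both cases, player $i$ gets at most $\alpha\le\mu_i(\rho)+\varepsilon$. ∎

**Lemma 2.** *For every ε-SPE $\bar\sigma$, there is a requirement $\lambda$ such that the outcome of $\bar\sigma$ is λ-consistent and, for all $i$, $v$ and $\alpha>\lambda_i(v)$, Prover wins $\mathrm{Abs}(\lambda,i,\{\mu_i\le\alpha\})$ from $v$.*

*Proof.* Put $\mathrm{val}_i(h)=\sup_{\sigma'_i}\mu_i(\langle\bar\sigma_{-i},\sigma'_i\rangle_h)$. Let $\lambda_i(v)$ be the infimum of $\mathrm{val}_i(h)$ over the histories $h$ that end at $v$.

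Let $g$ be an objection for player $i$ to $\langle\bar\sigma\rangle_h$, ending at $v'$. Player $i$ can produce $g$ after $h$ against $\bar\sigma_{-i}$, so
$$\lambda_i(v')\le\mathrm{val}_i(hg)\le\mathrm{val}_i(h)\le\mu_i(\langle\bar\sigma\rangle_h)+\varepsilon .$$
Hence all the plays $\langle\bar\sigma\rangle_h$ are λ-consistent.

Given $\alpha>\lambda_i(v)$, choose $h$ ending at $v$ with $\mathrm{val}_i(h)\le\alpha$. After objections $g_1,\dots,g_t$, Prover proposes $\langle\bar\sigma\rangle_{hg_1\dots g_t}$. Each proposal, as well as the play $g_1g_2\dots$, is a suffix of a play that $i$ can produce after $h$. All of them therefore give $i$ at most $\alpha$. ∎

## 4 Algorithms

### 4.1 Modes

**Definition 8 (Mode).** A *mode* $M$ consists of a list $o_1,\dots,o_s$ of distinct moves, whose set is written $O$, and of a nonempty set $I\subseteq O$, such that:

- some closed path uses exactly the moves of $I$;
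- from each endpoint of a move of $O$, some path in $O$ leads to a vertex of $I$.

The mode *starts* at $\mathrm{src}(o_1)$. The *mode of a play* $\rho$ lists its moves in order of first occurrence and has $I=\mathrm{Inf}(\rho)$.

A *frequency* on $I$ is a probability distribution on $I$ whose inflow and outflow are equal at every vertex. It is a convex combination of uniform distributions on simple cycles. Let $\mathcal P(I)$ be the set of vectors $z\in\mathbb R^\Pi$ for which there are frequencies $(f^j)_{j\in\Pi}$ on $I$ with
$$z_i=r_i\cdot f^i\le r_i\cdot f^j\qquad\text{for all }i,j\in\Pi .$$
This is a compact polytope, described by a linear system of polynomial size.

**Lemma 3 (App. A).** *For every mode, $\mathcal P(I)$ is the set of vectors $(\mathrm{MP}_i(\rho))_{i\in\Pi}$ of the plays $\rho$ with $\mathrm{Inf}(\rho)=I$.*

For $z\in\mathcal P(I)$, a *realization* of $(M,z)$ is a play $\rho$ that uses only moves of $O$, has $\mathrm{Inf}(\rho)=I$, and has mean-payoff vector $z$. By Lemma 3 and prefix-independence, every finite path in $O$ extends to a realization. If the path ends at a vertex of $I$, the extension can stay in $I$.

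All realizations give player $i$ the payoff $\mu_i(M,z)=u_{i,b_i(I)}(z_i)$. We call $(M,z)$ *λ-consistent* if
$$\mu_i(M,z)+\varepsilon\ge\lambda_i(\mathrm{tgt}(e'))\qquad\text{for all }i\in\Pi,\ e\in O,\ e'\in D_i(e).$$
Its realizations are then λ-consistent. Conversely, the mode and the mean-payoff vector of a λ-consistent play form a λ-consistent pair.

### 4.2 Checking that Prover wins: derivations

We will reduce negotiation to finite games of the following kind.

**Definition 9 (Threshold game).** A *threshold game* is a turn-based zero-sum game between Prover and Challenger, on a finite graph of *positions* without dead ends. It has two real weight functions $w_0\ge w_1$ on positions, and a list of Streett pairs of sets of positions. With $b$ as in Definition 3, Prover wins a play $\chi$ if
$$\mathrm{MP}_{w_{b(\chi)}}(\chi)\le0 .$$

A *subarena* is a set $X$ of positions each of which has a successor in $X$. A *trap* in $X$ is a subarena $Y\subseteq X$ such that Challenger has no edge from $Y$ to $X\setminus Y$. When $X$ is not mentioned, it is the whole graph.

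We write $\mathrm{Attr}^X_{\mathbb P}(S)$ and $\mathrm{Attr}^X_{\mathbb C}(S)$ for the sets of positions from which Prover and Challenger, respectively, can force a visit to $S$ when playing in $X$. The complement in $X$ of the first set is a subarena that Prover cannot leave within $X$. The complement of the second is a trap in $X$.

For $b\in\{0,1\}$, a *$b$-potential* on $X$ consists of one chosen edge inside $X$ for each position of Prover, and of a function $\varphi:X\to\mathbb R$ such that
$$\varphi(q)\ge w_b(q)+\varphi(q')\tag{1}$$
for every chosen edge $qq'$ and every edge $qq'$ of Challenger inside $X$. For given chosen edges, such a function exists if and only if every simple cycle made of those two kinds of edges has $w_b$-weight at most $0$.

**Definition 10 (Derivation).** A subarena $X$ is *derivable* if one of the following rules applies.

- **(a)** $X$ has a $0$-potential. This includes $X=\emptyset$.
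- **(b)** $X$ violates a pair $(P,Q)$, has a $1$-potential, and $X\setminus\mathrm{Attr}^X_{\mathbb P}(P)$ is derivable.
- **(c)** $X$ has a derivable trap $Y$ with $\emptyset\ne Y\ne X$, and $X\setminus\mathrm{Attr}^X_{\mathbb P}(Y)$ is derivable.

A *derivation* is a finite tree of applications of these rules. Its *shape* consists of all its data except the values of the functions $\varphi$.

The premises of each rule are disjoint proper subsets of $X$, so a derivation has size polynomial in the graph. Once the shape is fixed, the only conditions on the weights are the inequalities (1).

**Lemma 4 (App. B).** *Consider a threshold game with $k$ pairs.*

1. *Prover's winning region is a derivable trap.*
2. *If $X$ is a derivable trap, Prover has winning strategies from all positions of $X$ that, taken together, use at most $k+1$ outgoing edges of each of her positions.*

### 4.3 A finite negotiation game

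Fix a player $i$ and a set $\mathcal M$ of modes. The *hubs* of $\mathcal M$ are the vertices at which its modes start. The set is *$i$-closed* if $\mathrm{tgt}(e')$ is a hub whenever $e$ is a move of one of its modes and $e'\in D_i(e)$.

Let $\theta=(\theta_0,\theta_1)$ satisfy $-R-1\le\theta_0\le\theta_1$. Define
$$\Omega^{\le}_i(\theta)=\{\rho:\mathrm{MP}_i(\rho)\le\theta_{b_i(\rho)}\},\qquad \Omega^{<}_i(\theta)=\{\rho:\mathrm{MP}_i(\rho)<\theta_{b_i(\rho)}\}.$$
Put $K=2|V|(2R+1)$, and give each move the pair of weights
$$w(e)=\big(r_i(e)-\theta_0,\ r_i(e)-\theta_1\big).$$

In the next game, Prover chooses a mode and offers its moves one at a time. A counter $d$ records that the moves used since the last hub are exactly $o_1,\dots,o_d$. She may eventually *settle*, which stands for following a realization inside $I$.

**Definition 11 (Finite negotiation game).** For an $i$-closed set $\mathcal M$, the game $H_i(\mathcal M,\theta)$ has the following positions and edges. An edge has weights $(0,0)$ unless stated otherwise.

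- At a hub $[v]$, Prover chooses a mode $M\in\mathcal M$ that starts at $v$, and goes to $(M,v,0)$.
- At $(M,v,d)$, where $0\le d\le s$, Prover has two kinds of options.
  - She may *offer* a move $o_j$ with source $v$ and $j\le d+1$, and go to $(M,o_j,d)$.
  - If $d=s$ and $v$ is a vertex of $I$, she may *settle*, and go to $[M]$ with weights $(K,K)$.

  If she has no option, the position has a loop with weights $(1,1)$, on which she loses.
- At $(M,o_j,d)$, Challenger has two kinds of options.
  - He may *accept*, and go to $(M,\mathrm{tgt}(o_j),\max(d,j))$ with weights $w(o_j)$.
  - He may *exit* by any $e'\in D_i(o_j)$, and go to $[\mathrm{tgt}(e')]$ with weights $w(e')$ and *label* $\{o_1,\dots,o_d,e'\}$.
- At $[M]$, Challenger has two kinds of options.
  - He may *wait*, by taking a loop with weights $(K,0)$.
  - He may *exit* by any $e'\in D_i(e)$ with $e\in I$, and go to $[\mathrm{tgt}(e')]$ with weights $w(e')$ and label $O\cup\{e'\}$.

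Each pair $(P,Q)$ of player $i$ gives the pair (exits whose label meets $P$, exits whose label meets $Q$). There is one more pair: (waiting loops, all exits).

We subdivide every edge by a position that carries its weights and label, and give the original positions weights $(0,0)$. The result is a threshold game with $k_i+1$ pairs. Its graph does not depend on $\theta$, and has size polynomial in the input and in $|\mathcal M|$. Its weights are affine in $\theta$.

A play $\chi$ that waits forever has $b(\chi)=1$, and Prover wins it. A play that ends with infinitely many consecutive acceptances has $b(\chi)=0$. A play with infinitely many exits has $b(\chi)=b_i(J)$, where $J$ is the set of moves that belong to infinitely many of its labels.

**Lemma 5 (App. C).** *Suppose that Prover wins $\mathrm{Abs}(\lambda,i,\Omega_i^<(\theta))$ from $v$. Then there is an $i$-closed set $\mathcal M$, with $v$ among its hubs, such that Prover wins $H_i(\mathcal M,\theta)$ from every hub, and each element of $\mathcal M$ is the mode of a λ-consistent play in $\Omega_i^<(\theta)$.*

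**Lemma 6 (App. D).** *Let $\mathcal M$ be $i$-closed. Suppose that each $M\in\mathcal M$ has a vector $z\in\mathcal P(I)$ such that $(M,z)$ is λ-consistent and $z_i\le\theta_{b_i(I)}$. If Prover wins $H_i(\mathcal M,\theta)$ from every hub, then she wins $\mathrm{Abs}(\lambda,i,\Omega_i^\le(\theta))$ from every hub.*

### 4.4 Upper bound

**Definition 12 (Witness).** A *witness* for an instance of Problem 1 consists of a requirement $\lambda$, a mode $M_0$ starting at $v_0$, and, for each $(i,v)\in\Pi\times V$:

- thresholds $\theta=\theta^{i,v}$ with $-R-1\le\theta_0\le\theta_1\le R$;
- an $i$-closed set $\mathcal M^{i,v}$ of at most $|V|(k_i+2)$ modes, with $v$ among its hubs;
- a derivation of a trap of $H_i(\mathcal M^{i,v},\theta)$ that contains all hubs.

Each occurrence of a mode in the witness comes with its own vector $z\in\mathcal P(I)$. The following conditions must hold.

- **(W1)** All the pairs $(M,z)$ are λ-consistent.
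- **(W2)** The pair $(M_0,z)$ satisfies $\bar x\le\mu(M_0,z)\le\bar y$.
- **(W3)** For all $i,v,b$, either $\theta^{i,v}_b=-R-1$, or $\theta^{i,v}_b\ge-R$ and $u_{i,b}(\theta^{i,v}_b)\le\lambda_i(v)$.
- **(W4)** Each pair $(M,z)$ of $\mathcal M^{i,v}$ satisfies $z_i\le\theta^{i,v}_{b_i(I)}$.

**Lemma 7.** *An instance of Problem 1 is positive if and only if it has a witness. The existence of a witness can be decided in NP.*

*Proof.* **From a witness to an equilibrium.** Fix $i$ and $v$. By Lemma 4(2), Prover wins $H_i(\mathcal M^{i,v},\theta^{i,v})$ from every hub. By (W1), (W4) and Lemma 6, she wins $\mathrm{Abs}(\lambda,i,\Omega_i^\le(\theta^{i,v}))$ from $v$.

Mean-payoffs lie in $[-R,R]$ and the functions $u_{i,b}$ are nondecreasing. Condition (W3) therefore gives
$$\Omega_i^\le(\theta^{i,v})\subseteq\{\mu_i\le\lambda_i(v)\}.$$
So Lemma 1 applies. A realization of $(M_0,z)$ from $v_0$ is λ-consistent, hence it is an ε-SPE outcome. It meets the constraints by (W2).

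**From an equilibrium to a witness.** Take $\lambda$ from Lemma 2. For $(M_0,z)$, take the mode and the mean-payoff vector of the outcome. Fix $i$ and $v$, and put
$$\theta_b=\max\{t\in[-R,R]:u_{i,b}(t)\le\lambda_i(v)\},$$
with $\theta_b=-R-1$ if the set is empty. Then (W3) holds, and $\theta_0\le\theta_1$ because $u_{i,0}\ge u_{i,1}$.

Let $\eta>0$ and $\theta^\eta=(\theta_0+\eta,\theta_1+\eta)$. The function $u_{i,b}$ exceeds $\lambda_i(v)$ on the compact set $\{t\in[-R,R]:t\ge\theta_b+\eta\}$. Hence some $\alpha>\lambda_i(v)$ satisfies $\{\mu_i\le\alpha\}\subseteq\Omega_i^<(\theta^\eta)$.

Lemmas 2 and 5 now give an $i$-closed set $\mathcal M$, with hub $v$, such that Prover wins $H_i(\mathcal M,\theta^\eta)$ from every hub. Each of its modes has a vector $z\in\mathcal P(I)$ such that $(M,z)$ is λ-consistent and $z_i\le\theta_{b_i(I)}+\eta$.

By Lemma 4, Prover can win from all hubs while choosing at most $k_i+2$ modes at each hub. Delete the other modes. Every hub keeps at least one mode, so the smaller set has the same hubs and is still $i$-closed. Prover still wins from every hub. Lemma 4(1), applied to the smaller game, gives a derivation of a trap containing all hubs.

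It remains to let $\eta$ tend to $0$. There are finitely many sets of modes and finitely many shapes, so the same set and the same shape occur along a sequence $\eta\to0$. Pass to a subsequence along which the vector $z$ of each mode converges in $\mathcal P(I)$. The limits satisfy (W4). They satisfy (W1) because the utilities are continuous.

The potentials of the shape exist exactly when certain simple cycles have weight at most $0$. These finitely many inequalities hold along the sequence $\theta^\eta$, hence at $\theta$. So the shape extends to a derivation in $H_i(\mathcal M,\theta)$, as required.

**The algorithm.** Guess the modes, the shapes of the derivations, and the alternatives in (W3). For each evaluation of a function $u_{i,b}$, also guess an affine piece whose closed interval contains the argument. These data have polynomial size, and their combinatorial conditions can be checked in polynomial time.

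The remaining unknowns are $\lambda$, the thresholds, the vectors $z$ with their frequencies, and the values of the potentials. All conditions on them are linear equations or non-strict linear inequalities with rational coefficients. This system has polynomial size, and its feasibility is decided in polynomial time by linear programming. ∎

## 5 Matching lower bound

**Theorem 1.** *For the games of Definition 4, with pure strategies, observed actions and explicitly listed moves, the ε-SPE constrained existence problem is NP-complete. The same holds when $\varepsilon$ is fixed to $0$.*

*Proof.* Membership is Lemma 7. For hardness, take $\varepsilon=0$, a turn-based arena, parity objectives, $u_{i,0}=1$ and $u_{i,1}=0$. This is the SPE constrained existence problem in parity games, which is NP-hard [12, 1]. ∎

The witnesses also describe the whole set of equilibrium payoffs.

**Corollary 1.** *For every game of Definition 4, the set of pairs $(\varepsilon,\mu(\rho))$, where $\varepsilon\ge0$ and $\rho$ is an ε-SPE outcome, is a finite union of closed rational polyhedra. In particular, such a game has an SPE as soon as it has an ε-SPE for every $\varepsilon>0$.*

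*Proof.* In each of the finitely many linear systems of Lemma 7, drop (W2) and treat $\varepsilon\ge0$ as an unknown. The set in question is the union of the images of their solution sets under the affine map giving $(\varepsilon,\mu(M_0,z))$. Each image is a closed rational polyhedron. The projection of the union on the first coordinate is a finite union of closed intervals, which gives the last statement. ∎

## A Proof of Lemma 3

Let $\mathrm{Inf}(\rho)=I$. For each player $j$, choose longer and longer prefixes of $\rho$ along which the mean of $r_j$ tends to $\mathrm{MP}_j(\rho)$ and the empirical distribution of moves converges. The limit $f^j$ is a frequency on $I$. For every $i$ we have $\mathrm{MP}_i(\rho)\le r_i\cdot f^j$, with equality when $i=j$. So the mean-payoff vector belongs to $\mathcal P(I)$.

Conversely, let $z\in\mathcal P(I)$, with frequencies $f^j$. Put $z^j=(r_i\cdot f^j)_{i\in\Pi}$, and let $j(1),j(2),\dots$ cycle through the players. Fix a vertex of $I$. For each $t$, there is a closed path $\gamma_t$ from that vertex that uses exactly the moves of $I$ and whose mean reward vector is within $1/t$ of $z^{j(t)}$ in every coordinate. To obtain it, take a closed path covering $I$ and insert many laps of the simple cycles that make up $f^{j(t)}$, in the right proportions.

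Consider $\rho=\gamma_1^{n_1}\gamma_2^{n_2}\dots$. Choose $n_t$ so large that, at the end of block $t$, the mean reward vector is within $2/t$ of $z^{j(t)}$ and the total length exceeds $t|\gamma_{t+1}|$.

A prefix that ends in block $t+1$ consists of the first $t$ blocks, some full laps of $\gamma_{t+1}$, and a remainder of relative length below $1/t$. Since $z^j_i\ge z_i$ for all $j$, its mean reward for $i$ is at least $z_i-O(R/t)$. At the ends of the blocks with $j(t)=i$, this mean tends to $z_i$. Hence $\mathrm{MP}_i(\rho)=z_i$ for every $i$, and $\mathrm{Inf}(\rho)=I$. ∎

## B Proof of Lemma 4

### Derivable subarenas are winning

We prove the following by induction on the derivation. If $k'$ pairs $(P,Q)$ satisfy $P\cap X\neq\emptyset$, then Prover wins the game restricted to $X$ from every position, with strategies that together use at most $k'+1$ edges per position. Part 2 follows, since Challenger cannot leave a trap.

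*Rule (a).* Prover follows the chosen edges. By (1), the $w_0$-weights of the prefixes are bounded above. Both mean-payoffs are then at most $0$, because $w_1\le w_0$.

*Rule (b).* Let $X'=X\setminus\mathrm{Attr}^X_{\mathbb P}(P)$. Prover plays in rounds $t=1,2,\dots$, each with three phases.

1. She follows the chosen edges of the $1$-potential, for at least one step, until the mean of $w_1$ over the whole play so far is at most $1/t$. By (1), this takes finitely many steps.
2. As long as the play is in $X'$, she follows a winning strategy of $X'$.
3. Once the play is in the attractor, she forces a visit to $P$ with a fixed positional strategy.

If some round never ends, a suffix of the play follows a winning strategy of $X'$. Otherwise the play visits $P$ infinitely often, never visits $Q$, and has $\mathrm{MP}_{w_1}\le0$. Prover wins in both cases.

A position of the attractor uses at most $2\le k'+1$ edges. Since $X'$ avoids $P$, a position of $X'$ uses at most $k'$ edges in phase 2, and one more in phase 1.

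*Rule (c).* Prover follows a winning strategy of $X\setminus\mathrm{Attr}^X_{\mathbb P}(Y)$ as long as the play stays there. Once it is in the attractor, she forces it into $Y$ with a fixed positional strategy. She then follows a winning strategy of $Y$, which Challenger cannot leave. These three strategies act on disjoint sets of positions, so the bound is preserved.

### The winning region is derivable

Finite zero-sum mean-payoff games have values, and both players have positional strategies that are optimal from every position [10]. We use the following consequence.

**Fact.** *In a subarena $X$, the positions from which Prover can ensure $\mathrm{MP}_{w_b}\le0$ form a trap that has a $b$-potential. From every other position, Challenger has a strategy under which every prefix of length $\ell$ has $w_b$-weight at least $\delta\ell-B$, for some constants $\delta>0$ and $B$.*

Indeed, under the respective optimal strategies, all reachable cycles have weight at most $0$ in the first case and positive weight in the second.

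Call a strategy of Challenger *robust* if it wins the threshold game and, for some $\delta>0$ and $B$, every compatible prefix of length $\ell$ has $w_0$-weight at least $\delta\ell-B$. For a subarena $X$, let $Z(X)$ be the set of positions from which he has no robust strategy in $X$. We need two observations.

- The set $Z(X)$ is a trap in $X$. Indeed, Challenger has a robust strategy from one of his positions if he has one from some successor. He has one from a position of Prover if he has one from every successor.
- We have $Z(Z(X))=Z(X)$. Indeed, a robust strategy in $Z(X)$ would extend to $X$: if Prover leaves $Z(X)$, Challenger switches to a robust strategy from the position reached.

**Claim.** *If $Z(X)=X$, then $X$ is derivable.*

We argue by induction on $|X|$, the empty case being rule (a). If $X'$ is the complement in $X$ of an attractor of Prover, a robust strategy in $X'$ is also robust in $X$. Hence $Z(X')=X'$, and $X'$ is derivable whenever $X'\ne X$.

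*Case 1: $X$ violates a pair.* Suppose that Prover cannot ensure $\mathrm{MP}_{w_1}\le0$ from some position. The strategy of Challenger given by the Fact is then robust, because $w_0\ge w_1$. This is impossible. So $X$ has a $1$-potential, and rule (b) applies.

*Case 2: $X$ violates no pair.* Let $Y_0$ be the set of positions from which Prover can ensure $\mathrm{MP}_{w_0}\le0$ in $X$. For each pair $(P,Q)$ such that $Q$ meets $X$, put
$$X_Q=X\setminus\mathrm{Attr}^X_{\mathbb C}(Q),\qquad Y_Q=Z(X_Q).$$
The set $Y_0$ is a trap in $X$, derivable by rule (a). Each $Y_Q$ is a trap in $X$ and a proper subset of $X$, so it is derivable by the second observation and induction. If one of these sets is nonempty, then either it equals $X$ or rule (c) applies, and we are done.

Suppose that they are all empty. Then Challenger has the strategy of the Fact for $w_0$ from every position of $X$. He also has a robust strategy in $X_Q$ from every position of $X_Q$. Choose $\delta$ and $B$ valid for all these strategies.

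He plays in rounds, taking in turn the sets $Q$ that meet $X$. A round has three phases, or only the first if there is no such set.

1. He follows the strategy of the Fact for $L$ steps, where $L$ is a constant fixed below.
2. As long as the play is in $X_Q$, he follows a robust strategy of $X_Q$.
3. Once the play is in the attractor, he forces a visit to $Q$ within $|X|$ steps.

Measure weights with $w_0-\delta/2$. Every phase, finished or not, weighs at least $-B'$, for a constant $B'\geq 0$ independent of $L$. A finished first phase weighs at least $\delta L/2-B$. Choose $L\ge1$ with $\delta L/2-B\ge2B'$. Then finished rounds have nonnegative weight, so every prefix of length $\ell$ has $w_0$-weight at least $\delta\ell/2-3B'$.

If some round never ends, a suffix of the play follows a robust strategy, and Challenger wins. Otherwise, the play visits infinitely often each set $Q$ that meets $X$. For every other pair, $P$ is disjoint from $X$, since $X$ violates no pair. The play thus has $b=0$ and $\mathrm{MP}_{w_0}\ge\delta/2$, so Challenger wins again. His strategy is robust, which contradicts $Z(X)=X$. This proves the Claim.

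Finally, let $X$ be Prover's winning region. By prefix-independence, it is a trap and her winning strategies stay inside it. Hence $Z(X)=X$, and part 1 follows. ∎

## C Proof of Lemma 5

Fix a winning strategy of Prover in the abstract game from $v$. Let $\mathcal M$ be the set of modes of all the proposals that it can make. The strategy answers every objection, so $\mathcal M$ is $i$-closed. By prefix-independence, Prover wins the abstract game from each hub using only proposals whose modes are in $\mathcal M$.

From a hub of $H=H_i(\mathcal M,\theta)$, Prover plays while simulating such a strategy. Let $S$ be the sum of $r_i-\theta_0$ along the path built in the abstract game. Let $S_0$ and $S_1$ be the sums of $w_0$ and $w_1$ along the path built in $H$. She maintains the invariant $S_0\le S$ at hubs.

At a hub, let $\rho$ be her next abstract proposal. She chooses the mode of $\rho$ and offers the moves of $\rho$ in order, as the definition of the counter allows. If Challenger exits from an offer, she records the corresponding objection in the abstract game. During these steps $S$ and $S_0$ change by the same amounts, so $S_0\le S$ holds after each move. It remains to say when she settles.

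*If $\mathrm{MP}_i(\rho)\le\theta_0$*, she never settles. If Challenger accepts forever, then $\mathrm{MP}_{w_0}\le0$ and she wins.

*Otherwise*, $\theta_0<\mathrm{MP}_i(\rho)<\theta_1$. Along $\rho$, the partial sums of $r_i-\theta_0$ tend to $+\infty$, and those of $r_i-\theta_1$ are unbounded below. She settles after $\ell$ accepted moves, where $\ell$ is so large that:

- **(i)** all moves of $O$ have occurred, and the rest of $\rho$ stays in $I$;
- **(ii)** $S_1$ has been negative at some point since the last hub;
- **(iii)** every objection to $\rho$ of length greater than $\ell$ would make $S$ positive.

If Challenger then waits forever, she wins. Suppose that he exits by $e'\in D_i(e)$, with $e\in I$. She records an objection that replaces a later occurrence of $e$ in $\rho$ by $e'$. She takes this occurrence late enough that $S\ge S_0$ holds again.

In every case, the label of an exit is the set of moves of the recorded objection.

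Now consider a resulting play $\chi$ of $H$ with infinitely many exits. The concatenation $\pi$ of the recorded objections belongs to $\Omega_i^<(\theta)$, and $b(\chi)=b_i(\pi)$.

- If $b(\chi)=0$, then $\mathrm{MP}_i(\pi)<\theta_0$, so $S$ is negative on infinitely many prefixes of $\pi$. By (iii), none of them ends in the part of an objection that follows a settlement. Each therefore corresponds to a prefix of $\chi$ with $S_0\le S<0$. Hence $\mathrm{MP}_{w_0}(\chi)\le0$.
- If $b(\chi)=1$ and Prover settles infinitely often, (ii) gives $\mathrm{MP}_{w_1}(\chi)\le0$.
- If $b(\chi)=1$ and she settles finitely often, $S_1$ eventually differs by a constant from the sum of $r_i-\theta_1$ along $\pi$. That sum is unbounded below, since $\mathrm{MP}_i(\pi)<\theta_1$. Hence $\mathrm{MP}_{w_1}(\chi)\le0$.

Prover wins $\chi$ in all cases. ∎

## D Proof of Lemma 6

Every realization of one of the given pairs $(M,z)$ is λ-consistent and belongs to $\Omega_i^\le(\theta)$. It is therefore a legal proposal. Prover plays the abstract game while simulating a winning strategy in $H=H_i(\mathcal M,\theta)$.

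At the start of round $t$, the simulation is at the hub of the current vertex. Let $g$ be the concatenation of all earlier objections. Prover looks at what her strategy in $H$ does if Challenger accepts every offer. It chooses a mode $M$, and then one of two things happens.

**It never settles.** The offers form an infinite path $\rho$ in $O$. The corresponding play of $H$ is winning and has $b=0$, so $\mathrm{MP}_i(\rho)\le\theta_0$. Choose a nonempty prefix $h$ of $\rho$ such that the mean of $r_i$ on $gh$ is at most $\theta_0+1/t$. Prover proposes a realization that begins with $h$.

An objection of length at most $|h|$ is replayed in $H$, as acceptances followed by an exit. A longer objection begins with $h$, and it ends at a hub because $\mathcal M$ is $i$-closed. In that case Prover *restarts* the simulation, with a winning strategy from that hub.

**It settles after a path $h$.** Then $h$ uses all moves of $O$ and ends at a vertex of $I$. Since $z\in\mathcal P(I)$ and $z_i\le\theta_1$, the set $I$ contains a simple cycle on which the mean of $r_i$ is at most $\theta_1$.

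Let $h'$ be a shortest path in $I$ from the end of $h$ to that cycle, followed by so many laps that the mean of $r_i$ on $ghh'$ is at most $\theta_1+1/t$. Prover proposes a realization that begins with $hh'$ and then stays in $I$. Apart from full laps, a prefix of $h'$ has fewer than $2|V|$ moves, and $r_i-\theta_1\le2R+1$. Therefore
$$\text{the sum of } r_i-\theta_1\text{ on every prefix of } h'\text{ is at most }K.\tag{2}$$

An objection of length at most $|h|$ is replayed as before. A longer one consists of $h$, then $\ell\ge0$ moves of $I$, then a move $e'\in D_i(e)$ with $e\in I$. It is replayed by accepting $h$, letting Prover settle, waiting $\ell$ times, and exiting by $e'$. Call this objection *late* if it is longer than $hh'$.

**The strategy is winning.** Let $\pi$ be the concatenation of all objections. If there are infinitely many restarts, the choice of $h$ in the first case gives $\mathrm{MP}_i(\pi)\le\theta_0\le\theta_1$, and Prover wins.

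Otherwise, the last simulation produces a play $\chi$ of $H$ that Prover wins. It replays a suffix $\pi'$ of $\pi$. Each exit is labeled by the set of moves of the corresponding objection, so $b(\chi)=b_i(\pi)$. Call this value $b$. We must prove that $\mathrm{MP}_i(\pi)\le\theta_b$.

If $b=1$ and infinitely many objections are late, this follows from the choice of $h'$.

In the remaining cases, we compare each prefix of $\chi$ with the prefix of $\pi'$ replayed so far. Each move of $\pi'$ corresponds to exactly one acceptance, waiting loop or exit. We claim that, up to an additive constant, the sum of $r_i-\theta_b$ on the prefix of $\pi'$ is at most the $w_b$-weight of the prefix of $\chi$.

- For $b=0$, acceptances and exits carry the exact weight. A waiting loop has weight $K\ge r_i(e)-\theta_0$ for every move $e$. All other weights are nonnegative.
- For $b=1$, acceptances and exits again carry the exact weight. After the last late objection, the moves replayed as waiting loops form a prefix of $h'$. By (2), their sum is at most the weight $K$ of the preceding settlement.

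Each move of $\pi'$ accounts for a bounded number of positions of $\chi$. Since $\mathrm{MP}_{w_b}(\chi)\le0$, for every $\delta>0$ there are arbitrarily long prefixes of $\pi'$ on which the sum of $r_i-\theta_b$ is at most $\delta$ times the length. Thus $\mathrm{MP}_i(\pi)\le\theta_b$, and $\pi\in\Omega_i^\le(\theta)$. ∎
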